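\documentclass[11pt,fleqn,amsmath,amssymb,physrev]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ras}{\rho_{\mathrm{async}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Feedback-induced desynchronization without oscillation quenching\\ in Sakaguchi--Kuramoto populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field feedback can stabilize the asynchronous state of coupled oscillators, but a population that starts far from this state may fall into oscillation death instead. We show that this failure can always be repaired in the continuum Sakaguchi--Kuramoto model with one common input acting through a sinusoidal phase sensitivity. The coupling strength and phase lag are arbitrary, and the frequency density needs only two integrable derivatives. Take any linear filter of the mean field that stabilizes the linearized asynchronous state. When supplemented by a threshold-triggered burst of strong, charge-balanced pulses, it desynchronizes the population from every initial density and from the synchronous and oscillation-death states. Finitely many bursts occur, and the input tends to zero. Such a filter exists if and only if the dispersion relation has neither a real root nor a conjugate pair of roots in the closed right half-plane. This condition holds for almost all coupling parameters. When it fails, no input can damp all small perturbations at a cost proportional to their size. When it holds, the same feedback keeps $N$ independently sampled oscillators nearly asynchronous, after a transient, up to times of order $N$ with probability exponentially close to one. In addition, a single law that knows no parameter desynchronizes every continuum population satisfying the condition, for sufficiently regular initial states.
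\end{abstract}
\maketitle

\section{Introduction}
Populations of interacting oscillators readily develop a collective rhythm \cite{Kuramoto1984}. Such a rhythm is useful in a power grid or in the heart, whereas an excess of it in the brain accompanies Parkinson's disease. Deep brain stimulation has therefore motivated a long search for ways to remove synchrony. The setting is restrictive. Only a mean field can be recorded, and all oscillators receive the same signal. The signal should fade once synchrony is gone, and the individual units should go on oscillating.

Mean-field feedback meets these demands in many simulations. Delayed \cite{Rosenblum2004}, nonlinear \cite{Popovych2005}, filter-based \cite{Tukhlina2007}, and adaptive \cite{Montaseri2013} schemes are available, and their theory rests mostly on linear stability or amplitude equations. Ozawa and Kori \cite{Ozawa2021} derived phase diagrams for Sakaguchi--Kuramoto oscillators with Lorentzian frequencies under proportional feedback. These diagrams show that linear stability is not enough. The stabilized asynchronous state can coexist with oscillation death, so the feedback may quench a synchronized population. They proposed a route through the parameter plane that avoids this outcome in their model, and noted that nonlinear feedback might alter the competing states.

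Rigorous results cover other settings. Franci \emph{et al.}\ \cite{Franci2012} studied the loss of phase locking and the inhibition of oscillations in finite populations. Monga and Moehlis \cite{Monga2019} controlled uncoupled oscillators using their whole phase distribution. Kalise \emph{et al.}\ \cite{Kalise2026} characterized local stabilizability for noisy mean-field gradient flows. Yang \emph{et al.}\ \cite{Yang2026} treated heterogeneous frequencies with a separate input for each oscillator, and left the corresponding question for their mean-field control open. Without control, the asynchronous state is known to attract small perturbations when it is linearly stable, and large ones when the coupling is weak enough \cite{Dietert2016,Fernandez2016,Dietert2018}. To our knowledge, it has remained unknown when one vanishing signal can desynchronize a heterogeneous, strongly coupled population from a distant initial state.

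Herein, we answer this question for the model of Ref.~\cite{Ozawa2021} in the continuum limit, with any frequency density that has two integrable derivatives. We allow a class of \emph{regular} initial states, which contains all densities. Our analysis shows that
(i) every linearly stabilizing filter becomes globally desynchronizing when a suitable burst of strong pulses is added;
(ii) such a filter exists exactly when an explicit spectral condition holds, and otherwise no input damps all small perturbations at proportional cost; and
(iii) for weak coupling and sufficiently regular initial states, proportional feedback of suitable strength needs no burst.
Finally, we treat unknown parameters and finite populations.

Several ideas are borrowed. The M\"obius structure of the flow is due to Refs.~\cite{Watanabe1994,Marvel2009}, and its continuation to complex frequencies to Ott and Antonsen \cite{Ott2008,Ott2009}. Our memory estimates are a form of the attraction to their manifold \cite{Ott2009,Dietert2018} that is uniform in the input. One-sided distances and the energy argument behind (iii) follow Dietert \cite{Dietert2016}. Resetting by a pulse train goes back to Tass \cite{Tass2001}, and switching between a global and a local controller is standard \cite{Prieur2001}. Our burst accelerates dephasing by alternating squeezes, as in Hamiltonian amplification \cite{Arenz2020}. The main difficulty is that the squeezes amplify the coupling as well.

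\section{Model}\label{sec:model}
We consider the Sakaguchi--Kuramoto model \cite{Sakaguchi1986} with a common real input $u(t)$,
\begin{align}
\dot\theta_j=\omega_j+\frac KN\sum_{l=1}^N\sin(\theta_l-\theta_j+\beta)+u(t)\sin\theta_j ,\label{eq:model}
\end{align}
where $K>0$ and $\beta\in\R$. The complex order parameter and the mean-field signal with phase offset $\delta$ are
\begin{align}
r=Re^{\ii\Theta}=\frac1N\sum_{j=1}^Ne^{\ii\theta_j},\qquad F=R\cos(\Theta-\delta).
\end{align}
The proportional feedback of Ref.~\cite{Ozawa2021} is $u=EF$. In terms of $\zeta=e^{\ii\theta}$, an oscillator with frequency $\omega$ obeys
\begin{align}
\dot\zeta=\ii\omega\zeta+H-\bar H\zeta^2,\qquad H=\kappa r-\frac u2,\qquad \kappa=\frac K2e^{\ii\beta}.\label{eq:riccati}
\end{align}

In the continuum limit, a \emph{state} is a probability measure $\rho$ on $\R\times\{|\zeta|=1\}$ whose frequency marginal is $g(\omega)d\omega$. The state $\rho_t$ is transported by Eq.~\eqref{eq:riccati} with $r(t)=\int\zeta\,d\rho_t$. For a locally bounded input, or an input produced by a linear filter of $F$, the usual contraction argument for $r$ gives a unique solution for all $t\ge0$. The asynchronous state $\ras$ has uniformly distributed phases at every frequency.

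Throughout, we assume that $g$, $g'$, and $g''$ are integrable. No symmetry, unimodality, or analyticity is required. By the \emph{Lorentzian case} we mean $g(\omega)=\gamma/\{\pi[(\omega-1)^2+\gamma^2]\}$, for which we write
\begin{align}
\Lambda=-\gamma+\frac K2\cos\beta,\qquad \Omega=1+\frac K2\sin\beta .
\end{align}

\section{Effect of feedback on the asymptotic state}
\subsection{Classification of initial states}
Let $\A$ be the set of functions $h(\omega,\zeta)$ on $\{\im\omega\ge0,\ |\zeta|\le1\}$ that are continuous, holomorphic in the interior, Lipschitz in $\zeta$ uniformly in $\omega$, and satisfy $|h|\le1$. Let $\A_0$ consist of those that do not depend on $\zeta$. For $s\ge0$, define
\begin{align}
\mu(s)=\sup_{h\in\A_0}\left|\int e^{\ii\omega s}hg\,d\omega\right|,\qquad
d_\rho(s)=\sup_{h\in\A}\left|\int e^{\ii\omega s}h\,d(\rho-\ras)\right|.\label{eq:mu}
\end{align}
Both functions are nonincreasing. The number $d_\rho(0)$ measures the distance from $\ras$ and bounds all the order parameters $|\int\zeta^l d\rho|$, $l\geq1$. The number $d_\rho(s)$ bounds the coherence that would reappear after free rotation for a time $s$ or longer. We call $\rho$ \emph{regular} if $d_\rho(s)\to0$ as $s\to\infty$.

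For $z\in\A_0$, the \emph{Ott--Antonsen state} $\rho[z]$ has, at frequency $\omega$, the Poisson kernel with mean $z(\omega)$ as its phase distribution. This is a point mass if $|z(\omega)|=1$. Thus
\begin{align}
\int h\,d\rho[z]=\int h(\omega,z(\omega))g(\omega)\,d\omega\qquad(h\in\A),\label{eq:poisson}
\end{align}
and $\rho[0]=\ras$. We abbreviate $d[z]=d_{\rho[z]}(0)$. The oscillation-death states of Ref.~\cite{Ozawa2021} are of this form. For them $H$ is a nonzero constant, and $z(\omega)$ is the zero of the right-hand side of Eq.~\eqref{eq:riccati} that lies in the disk for $\im\omega>0$. The synchronously oscillating states have the same form in a rotating frame.

\begin{lemma}\label{lem:regular}
We have $\mu(s)\le\min\{1,C\|g''\|_1s^{-2}\}$ with an absolute constant $C$, so $\mu$ is integrable. Every state with a density is regular, and $d_\rho$ is integrable if the density has two integrable derivatives in $\omega$. Ott--Antonsen states, and states in which phase and frequency are independent, satisfy $d_\rho\le2\mu$.
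\end{lemma}

See Appendix \ref{app:memory} for the proof. The last class contains the fully synchronized state.

\subsection{Spectral condition and global desynchronization}
Put
\begin{align}
\hat g(t)=\int e^{\ii\omega t}g\,d\omega,\qquad \chi(\lambda)=\int_0^\infty e^{-\lambda t}\hat g(t)\,dt,\qquad D=1-\kappa\chi .
\end{align}
The dispersion relation of the asynchronous state without input is $D(\lambda)=0$ \cite{Strogatz1992}. Our spectral condition is
\begin{align}
\text{there is no $\lambda$ with $\re\lambda\ge0$ and $D(\lambda)=D(\bar\lambda)=0$.}\label{eq:condition}
\end{align}
Its meaning is that a real signal cannot act independently on two modes with equal growth rates and opposite frequencies.

The feedback is built from two elements. A \emph{filter} is a pair $(X,Y)$ of real polynomials in $1/(1+\lambda)$ with $X(\infty)\ne0$. When started from rest at time $\tau$, it produces $u$ from $F$ through $Xu=YF$. Here a Laplace transform acts on a signal by convolution over $[\tau,t]$. Every proper real rational transfer function has the form $Y/X$, and proportional feedback is $(X,Y)=(1,E)$. Writing $D^*(\lambda)=\overline{D(\bar\lambda)}$, and likewise for other functions, we set
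\begin{align}
G=\tfrac14\left(e^{-\ii\delta}\chi D^*+e^{\ii\delta}\chi^*D\right),\qquad \Delta=XDD^*+YG .\label{eq:Delta}
\end{align}
The function $\Delta$ is the characteristic function of the linearized closed loop (Appendix \ref{app:filter}). The filter is \emph{stabilizing} if $\Delta(\lambda)\neq0$ for $\re\lambda\ge0$.

A \emph{burst} with parameters $n\in\mathbb N$, $\ell>0$, and $a>0$ consists of $n+1$ periods of a square wave. In each period, $u$ takes the values $-a,a,a,-a$ on four consecutive intervals of length
\begin{align}
t_a=a^{-1}\log(1+a\ell).\label{eq:ta}
\end{align}

A \emph{hybrid feedback} is specified by a filter, a burst, and a threshold $\eta>0$. The filter is started at $t=0$. At the first time when
\begin{align}
S:=R+|u|\ge\eta ,
\end{align}
the filter is stopped and the burst is applied. The filter is then restarted from rest, and the rule is repeated. This law uses only $r$, and $|u|\le\max\{a,\eta\}$. Switching times cannot accumulate, because each burst has the same positive duration.

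We say that small perturbations are damped \emph{at proportional cost} if there are $C,\eps_1>0$ such that
\begin{align}
\|S\|_{L^p(0,\infty)}\le C\|d_{\rho_0}\|_{L^p(0,\infty)}\quad\text{for $p=1,\infty$, whenever $d_{\rho_0}(0)\le\eps_1$.}\label{eq:cost}
\end{align}

\begin{theorem}\label{thm:main}
Let $g$ have two integrable derivatives, and let $K>0$ and $\beta,\delta\in\R$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{eq:condition} holds.
\item[(b)] A stabilizing filter exists.
\item[(c)] Some hybrid feedback satisfies Eq.~\eqref{eq:cost} and has the following property. From every regular initial state, only finitely many bursts occur, $u(t)\to0$, and $\rho_t\to\ras$ weakly.
\item[(d)] Equation \eqref{eq:cost} can be achieved by some inputs, which may be chosen with full knowledge of $\rho_0$.
\end{enumerate}
Moreover, every stabilizing filter can be used in (c), with a suitable threshold and burst. These can be chosen so that at most one burst occurs from any Ott--Antonsen state.
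\end{theorem}

In (c), $H(t)\to0$, and hence $\dot\theta\to\omega$ for every oscillator. The collective rhythm disappears and each unit returns to its natural frequency. The next result, proved in Appendix \ref{app:condition}, shows that the condition is mild.

\begin{proposition}\label{prop:condition}
For every $g$, condition \eqref{eq:condition} holds for Lebesgue-almost every $(K,\beta)$. It also holds in each of the following cases:
(i) $g$ is symmetric and unimodal about a positive frequency, and $\sin\beta\ge0$;
(ii) $g$ is supported in $[\omega_-,\infty)$ with $\omega_->\max\{0,-\frac K2\sin\beta\}$.
In the Lorentzian case, it fails exactly when $\Omega=0$ and $\Lambda\ge0$.
\end{proposition}

\subsection{Loss of memory, resetting, and holding}\label{sec:three}
We compare the population with an Ott--Antonsen state driven by the same field $H=\kappa r-u/2$:
\begin{align}
\partial_tz=\ii\omega z+H-\bar Hz^2,\qquad z(0,\cdot)\in\A_0,\qquad r(t)=\int z(t,\omega)g\,d\omega+\xi(t).\label{eq:reduced}
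\end{align}
The last equation defines the remainder $\xi$. No approximation is involved. In Lemmas \ref{lem:burst} and \ref{lem:hold} and Proposition \ref{prop:key}, $r$ may be any continuous function with $|r|\le1$, so these results apply to finite populations too. Note that $|\xi|\le2$.

The first step is that the population forgets its past at a rate independent of the input.

\begin{lemma}\label{lem:memory}
Let $H$ be locally bounded. Then $z(t,\cdot)\in\A_0$ for all $t$, and the following hold.

(a) For a continuum population, $|\xi(t)|\le2d_{\rho_0}(t)$ if we choose $z(0,\cdot)=0$. If instead $\rho_0=\rho[z(0,\cdot)]$, then $\xi=0$.

(b) For $t\ge\tau\ge0$,
\begin{align}
&\int z(t,\omega)g\,d\omega=\int_\tau^tk(t,t')H(t')\,dt'+\xi_\tau(t),\label{eq:volterra}\\
&|k(t,t')-\hat g(t-t')|\le2\min\left\{\mu(t-t'),\int_{t'}^t|H|\right\},\label{eq:kernel}\\
&|\xi_\tau(t)|\le\min\{d[z(\tau,\cdot)],\,2\mu(t-\tau)\},\label{eq:xitau}
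\end{align}
where the kernel $k$ depends on $H$. If $z(\tau,\cdot)$ is a constant $z_0$ with $|z_0|\le1/2$, then $|\xi_\tau(t)-z_0k(t,\tau)|\le4|z_0|^2\mu(t-\tau)$.

(c) If $\rho_0$ is regular and $\int_{t-1}^t|H|\to0$, then $\rho_t\to\ras$ weakly.
\end{lemma}

The second step is that one fixed burst brings all Ott--Antonsen states close to $\ras$, however strong the coupling is.

\begin{lemma}\label{lem:burst}
Given $g$, $K$, $\beta$, and $\eps>0$, there are a burst with rational parameters and a number $\eps_0>0$ with the following property. If the burst is applied in Eq.~\eqref{eq:reduced} on an interval $[\tau_0,\tau]$ on which $|\xi|\le\eps_0$, then $d[z(\tau,\cdot)]\le\eps$, whatever $z(\tau_0,\cdot)$ is.
\end{lemma}

During the burst, the population is squeezed alternately toward $\theta=0$ and $\theta=\pi$. While it is squeezed, frequency differences are large compared with the width of the cluster, and the amplified part of the coupling reduces to the common frequency shift $K\sin\beta$. The net effect is that of a long free rotation.

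The third step is that the filter holds the population once it is close to $\ras$.

\begin{lemma}\label{lem:hold}
A stabilizing filter exists if and only if condition \eqref{eq:condition} holds, and then one exists with rational coefficients. For every stabilizing filter there are $\eta>0$ and a finite positive measure $\Gamma$ on $[0,\infty)$ with the following property. If the filter is started at time $\tau$ in Eq.~\eqref{eq:reduced} and $S\le\eta$ on $[\tau,t)$, then
\begin{align}
S(t)\le\int_{[0,t-\tau]}\left(|\xi|+|\xi_\tau|\right)(t-s)\,\Gamma(ds).\label{eq:hold}
\end{align}
This includes the case $t=\tau$.
\end{lemma}

These lemmas are proved in Appendices \ref{app:memory}, \ref{app:burst}, and \ref{app:filter}, respectively.

We now fix the hybrid feedback. Take any stabilizing filter, take $\eta$ and $\Gamma$ from Lemma \ref{lem:hold}, and let $C_0$ be the total mass of $\Gamma$. Take the burst and $\eps_0$ from Lemma \ref{lem:burst} with $\eps=\eta/(3C_0)$. Decrease $\eps_0$ if necessary so that $\eps_0\le\eta/(3C_0)$.

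\begin{proposition}\label{prop:key}
For each $\eps\in(0,\eps_0]$ there is $T$ such that the following holds under this feedback. If $|\xi|\le\eps$ on $[t_0,t_1)$, where $t_1\le\infty$, then at most one burst starts in $[t_0,t_1)$. On $[t_0+T,t_1)$, the filter runs without interruption and $S\le2C_0\eps$.
\end{proposition}

\begin{proof}
Suppose that a burst starts in $[t_0,t_1)$ and ends at $\tau<t_1$. By Lemma \ref{lem:burst} and Eq.~\eqref{eq:xitau}, $|\xi_\tau|\le\eta/(3C_0)$. If the threshold were next reached at $t<t_1$, Eq.~\eqref{eq:hold} would give $S(t)\le2\eta/3$, a contradiction. This proves the first claim.

Next suppose that the filter has run from $\tau$ up to $t<t_1$, and that $t-\max\{\tau,t_0\}\ge T_1$. Equations \eqref{eq:xitau} and \eqref{eq:hold} give
\begin{align*}
S(t)\le C_0\eps+2\Gamma\big((T_1,\infty)\big)+2\sup_{s\ge T_1}(\Gamma*\mu)(s).
\end{align*}
Choose $T_1$ so that the last two terms sum to at most $C_0\eps$. Then $S(t)\le2C_0\eps<\eta$. Hence a filter that has run for a time $T_1$ within $[t_0,t_1)$ is not stopped before $t_1$. At most two bursts meet this interval. We may thus take $T=2T_1+2T_{\rm b}$, where $T_{\rm b}$ is the duration of the burst.
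\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Lemma \ref{lem:hold} gives the equivalence of (a) and (b), and (c) clearly implies (d).

Assume (b) and use the feedback fixed above. For a regular $\rho_0$, choose $z(0,\cdot)=0$, so that $\xi(t)\to0$ by Lemma \ref{lem:memory}(a). Proposition \ref{prop:key} with $t_1=\infty$ shows that there are finitely many bursts and that $S(t)\to0$. Lemma \ref{lem:memory}(c) gives $\rho_t\to\ras$.

For any $\rho_0$, the choice $z(0,\cdot)=0$ gives $\xi_0=0$. If $d_{\rho_0}(0)\le\eta/(3C_0)$, Eq.~\eqref{eq:hold} therefore shows that the threshold is never reached and that $S\le2\Gamma*d_{\rho_0}$. This yields Eq.~\eqref{eq:cost}, so (c) holds. For an Ott--Antonsen initial state we can arrange $\xi=0$, and Proposition \ref{prop:key} with $t_0=0$ allows at most one burst.

Finally, assume (d). Take $\rho_0=\rho[z_0]$ with the constant $z_0=\ii\eps$, and let $\eps\downarrow0$. The Schwarz lemma gives $|h(\omega,z_0)-h(\omega,0)|\le2\eps$ for $h\in\A$, so $d_{\rho_0}\le2\eps\mu$. The input provided by (d) therefore makes $r$, $u$, and $H$ of size $O(\eps)$ in both $L^1$ and $L^\infty$. By dominated convergence,
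\begin{align*}
\int_0^\infty\min\{\mu(s),\,s\|H\|_\infty\}\,ds\to0 .
\end{align*}
Apply Lemma \ref{lem:memory} with $z(0,\cdot)=z_0$ and $\tau=0$, so that $\xi=0$. We obtain
\begin{align}
r=\hat g*(\kappa r-u/2)+\ii\eps\hat g+o(\eps)\quad\text{in }L^1(0,\infty).
\end{align}
Take the Laplace transform at a root $\lambda$ of $D$ with $\re\lambda\ge0$. Because $\chi(\lambda)=1/\kappa$, the terms containing $r$ cancel, and
\begin{align}
\int_0^\infty e^{-\lambda t}u(t)\,dt=2\ii\eps+o(\eps).
\end{align}
If $\bar\lambda$ were also a root, the same formula would hold at $\bar\lambda$. The two integrals are complex conjugates because $u$ is real, so $4\ii\eps=o(\eps)$. This contradiction proves (a). \qed

\section{Required feedback strength}
In the Lorentzian case, $\chi=1/(\lambda+\gamma-\ii)$. For $u=EF$, Eq.~\eqref{eq:Delta} becomes
\begin{align}
\left[(\lambda+\gamma)^2+1\right]\Delta=(\lambda-\Lambda)^2+\Omega^2+\frac E2\left[(\lambda-\Lambda)\cos\delta+\Omega\sin\delta\right].\label{eq:charpoly}
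\end{align}
This is the characteristic polynomial of the stability matrix in Ref.~\cite{Ozawa2021}. Theorem \ref{thm:main} thus applies to every $(E,\delta)$ for which its roots have negative real parts, including those in the bistable region. Once bursts are allowed, global desynchronization needs no larger gain $E$ than local stabilization. The amplitude of the burst is a separate cost.

Proportional feedback alone can fail for every stabilizing choice of $(E,\delta)$. In the Lorentzian case, the order parameter of an Ott--Antonsen state obeys $\dot r=(\ii-\gamma)r+H-\bar Hr^2$. A point with $|r|^2=s\in(0,1)$ is stationary if and only if $(\Lambda_s+\ii\Omega_s)r=u/2$, where
\begin{align*}
\Lambda_s=\frac K2\cos\beta-\frac{\gamma}{1-s},\qquad\Omega_s=\frac K2\sin\beta+\frac1{1+s}.
\end{align*}
For $u=EF$ and fixed $s$, this is a real linear system for $r$ with determinant
\begin{align*}
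P(s)=\Lambda_s^2+\Omega_s^2-\frac E2(\Lambda_s\cos\delta-\Omega_s\sin\delta).
\end{align*}
Take $K\sin\beta=-4/3$ and $K\cos\beta>4\gamma$. Then $\Omega=1/3$, so condition \eqref{eq:condition} holds. We also have $\Omega_{1/2}=0$ and $0<\Lambda_{1/2}<\Lambda$. Stability in Eq.~\eqref{eq:charpoly} requires $E\cos\delta>4\Lambda$, and hence $P(1/2)<0$. Since $P(s)\to+\infty$ as $s\to1$, the determinant has a zero. Every stabilizing proportional feedback therefore leaves a stationary solution with $r\neq0$.

For weak coupling, in contrast, the burst is unnecessary. Measure time so that the typical frequency is $1$, and set $g_1=(e^{\ii\pi\omega/2}-\ii)g$. Define $\mu_1$ by Eq.~\eqref{eq:mu} with $g_1$ in place of $g$, and let $c_g=\pi+\|\mu_1\|_1$.

\begin{theorem}\label{thm:weak}
Let $u=E\re r$ with $E>0$, and suppose that
\begin{align}
E\left[1-\frac{c_g(K+E)}{\sqrt2}\right]>2K\cos\beta .\label{eq:weak}
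\end{align}
Then $u(t)\to0$ and $\rho_t\to\ras$ weakly for every initial state with $d_{\rho_0}\in L^2(0,\infty)$.
\end{theorem}

The proof is in Appendix \ref{app:weak}. There we also show that $c_g\le3\pi/2$ in the Lorentzian case, and that $c_g$ stays bounded as a Gaussian centered at $1$ becomes narrow. For these distributions, with $|\beta|<\pi/2$ and small $K$, a gain $E=2K\cos\beta+O(K^2)$ suffices. The local threshold in the Lorentzian case is $2K\cos\beta-4\gamma$ \cite{Ozawa2021}, so this gain is asymptotically optimal there for fixed $\beta$ and $\gamma\ll K\ll1$.

\section{Robustness to unknown parameters and finite population size}
The feedback of Theorem \ref{thm:main} is tuned to $g$, $K$, and $\beta$. This knowledge can be dispensed with by the dense search introduced by M\aa rtensson for linear systems \cite{Martensson1985}.

\begin{theorem}\label{thm:universal}
There is one causal feedback law, which uses only $r$ and does not depend on $g$, $K$, or $\beta$, with the following property. Whenever condition \eqref{eq:condition} holds and $d_{\rho_0}$ is integrable, we have $\int_0^\infty(R+|u|)\,dt<\infty$, $u(t)\to0$, and $\rho_t\to\ras$ weakly.
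\end{theorem}

\begin{proof}
Set $\delta=0$. List all pairs of a burst and a filter with rational parameters so that each pair appears infinitely often. In stage $m$, apply the $m$th burst. Then run the $m$th filter from rest until the integral of $S$ over this run reaches $m$, and go to stage $m+1$.

Suppose that every stage ends. The starting times tend to infinity, because the same burst recurs infinitely often. Choose a rational stabilizing filter and the corresponding burst as in Sec.~\ref{sec:three}, and take $z(0,\cdot)=0$. In all sufficiently late stages with this pair, $|\xi|\le\eps_0$. As in Proposition \ref{prop:key}, $S$ then stays below $\eta$ while the filter runs. By Eq.~\eqref{eq:hold}, its integral over the run is at most $2C_0(\|d_{\rho_0}\|_1+\|\mu\|_1)$. This is less than $m$ for large $m$, a contradiction.

Hence some stage lasts forever, and $S\in L^1$. Lemma \ref{lem:memory}(c) gives $\rho_t\to\ras$, so $F\to0$. The last filter satisfies $X(\infty)u=YF-[X-X(\infty)]u$. The kernel of $X-X(\infty)$ is bounded and tends to zero, and $u\in L^1$. Therefore $u\to0$.
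\end{proof}

We next return to Eq.~\eqref{eq:model}. The standard mean-field estimate grows exponentially in time \cite{Dietert2018} and reaches only times of order $\log N$. Proposition \ref{prop:key} allows us to go much further.

\begin{theorem}\label{thm:finite}
Assume condition \eqref{eq:condition}, and apply the hybrid feedback of Sec.~\ref{sec:three} to Eq.~\eqref{eq:model}. Draw the frequencies from $g$ and the initial phases from an arbitrary distribution $\nu$, all independently. For every $\eps>0$ there are $T,c,N_0>0$, independent of $\nu$, such that for $N\ge N_0$ the following holds with probability at least $1-e^{-cN}$. Throughout $T\le t\le cN$, no burst is applied and $R(t)+|u(t)|\le\eps$.
\end{theorem}

The proof in Appendix \ref{app:finite} bounds the sampling error simultaneously for all fields $H$ of a given maximal amplitude. This removes the difficulty that the feedback depends on the sample.

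\section{Conclusion and discussion}
For Sakaguchi--Kuramoto populations with a sinusoidal phase sensitivity, linear stabilizability of the asynchronous state implies that one vanishing signal can desynchronize every regular initial state. Linear stabilizability is in turn decided by the roots of the dispersion relation. The bistability with oscillation death found in Ref.~\cite{Ozawa2021} can therefore be removed without changing the feedback near the asynchronous state.

This passage from local to global depends on the phase sensitivity. Replace $\sin\theta_j$ by $2+\sin\theta_j$ in the input term of Eq.~\eqref{eq:model}, which leaves the linearization at $\ras$ unchanged. In the Lorentzian case with $\beta=0$, Ott--Antonsen states obey
\begin{align*}
\dot r=(\ii-\gamma)r+\frac K2(1-|r|^2)r+u\left[2\ii r-\frac12(1-r^2)\right].
\end{align*}
The input contributes $uV\re r$ to the derivative of $V=3|r|^2+\im r-1$, so it is tangent to the circle $V=0$. This circle surrounds the origin and lies inside the unit disk. For large $K$, the remaining terms point strictly outward on it. No input can then desynchronize an Ott--Antonsen state that starts outside the circle. It would be interesting to determine which phase sensitivities admit an analogue of Theorem \ref{thm:main}.

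Finally, we note the limitations. The burst may be strong, and we have not estimated its amplitude. Our theorems concern the phase model, and a limit-cycle oscillator may leave the range of phase reduction under such a burst. Noise and higher harmonics are not covered. When condition \eqref{eq:condition} fails, we have not excluded desynchronization by inputs that violate Eq.~\eqref{eq:cost}. The law in Theorem \ref{thm:universal} may have very long and large transients, and Theorem \ref{thm:finite} says nothing about times beyond $cN$.

\appendix

\section{Derivation of the memory estimates}\label{app:memory}
\begin{proof}[Proof of Lemma \ref{lem:regular}]
Let $\phi(\omega)$ be the probability density proportional to $[\sin(\omega/4)/\omega]^4$, and put $\phi_s(\omega)=s\phi(s\omega)$. For real $\omega'$, the entire function $e^{\ii\omega s}\phi_s(\omega-\omega')$ is $O(|\omega|^{-4})$ in the upper half-plane. By Cauchy's theorem, its integral against $h(\cdot,\zeta)$ vanishes for $h\in\A$. Hence every finite complex measure $\sigma$ satisfies
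\begin{align}
\left|\int e^{\ii\omega s}h\,d\sigma\right|\le\|\sigma-\phi_s*\sigma\|,\label{eq:jackson}
\end{align}
with convolution in $\omega$ and the total variation norm. The right-hand side tends to zero if $\sigma$ has a density. Since $\phi$ is even and has a finite second moment, Taylor's formula bounds it by $C\|\partial_\omega^2\sigma\|_1s^{-2}$ when the density has two integrable derivatives in $\omega$. This proves the claims about $\mu$ and about densities. For an Ott--Antonsen state or a product state, the average of $h\in\A$ over $\zeta$ at fixed $\omega$ belongs to $\A_0$. This gives $d_\rho\le2\mu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:memory}]
Let $M_{t,\tau}(\omega,\cdot)$ be the flow of Eq.~\eqref{eq:riccati} from time $\tau$ to $t$, for the given $H$ and for $\im\omega\ge0$. The identity
\begin{align}
\frac{d}{dt}(1-|\zeta|^2)=2|\zeta|^2\im\omega-2\re(\bar H\zeta)(1-|\zeta|^2)\label{eq:disk}
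\end{align}
shows that the closed and open disks are forward invariant. Two solutions satisfy
\begin{align}
(\zeta_1-\zeta_2)(t)=e^{\ii\omega(t-\tau)}\exp\left[-\int_\tau^t\bar H(\zeta_1+\zeta_2)\right](\zeta_1-\zeta_2)(\tau).\label{eq:difference}
\end{align}
Thus $M_{t,\tau}\in\A$, and $z(t,\omega)=M_{t,\tau}(\omega,z(\tau,\omega))$ belongs to $\A_0$. For $h\in\A$, the function $h_{t,\tau}(\omega,\zeta)=h(\omega,M_{t,\tau}(\omega,\zeta))$ also belongs to $\A$. We claim that
\begin{align}
\tfrac12e^{-\ii\omega(t-\tau)}\left[h_{t,\tau}(\omega,\zeta)-h_{t,\tau}(\omega,0)\right]\in\A,\qquad
e^{-\ii\omega(t-\tau)}\partial_\zeta h_{t,\tau}(\omega,0)\in\A_0.\label{eq:divisible}
\end{align}
By Eq.~\eqref{eq:difference} and the Lipschitz property of $h$, both functions are bounded, and the first is uniformly Lipschitz in $\zeta$. For real $\omega$ both have modulus at most $1$, the second by Cauchy's estimate. The maximum principle for bounded holomorphic functions in a half-plane proves the claim. The resulting bounds do not depend on $H$.

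The function $h_{t,t'}(\omega,\zeta(t'))$ is constant in $t'$ along solutions, and the vector field equals $H$ at $\zeta=0$. Hence $\partial_{t'}h_{t,t'}(\omega,0)=-H(t')\partial_\zeta h_{t,t'}(\omega,0)$, or
\begin{align}
h_{t,\tau}(\omega,0)-h(\omega,0)=\int_\tau^t\partial_\zeta h_{t,t'}(\omega,0)H(t')\,dt'.\label{eq:duhamel}
\end{align}

(a) By Eq.~\eqref{eq:poisson}, $\xi(t)=\int M_{t,0}\,d(\rho_0-\rho[z(0,\cdot)])$. This vanishes if the two measures agree. They always have the same frequency marginal, so we may subtract $M_{t,0}(\omega,0)$ from the integrand. For $z(0,\cdot)=0$, Eq.~\eqref{eq:divisible} with $h=\zeta$ then gives $|\xi(t)|\le2d_{\rho_0}(t)$.

(b) Equation \eqref{eq:duhamel} with $h=\zeta$ gives Eq.~\eqref{eq:volterra}, where
\begin{align*}
k(t,t')=\int\partial_\zeta M_{t,t'}(\omega,0)g\,d\omega,\qquad
\xi_\tau(t)=\int\left[M_{t,\tau}(\omega,z(\tau,\omega))-M_{t,\tau}(\omega,0)\right]g\,d\omega .
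\end{align*}
The first bound in Eq.~\eqref{eq:xitau} holds because $M_{t,\tau}\in\A$. The second bound and $|k(t,t')|\le\mu(t-t')$ follow from Eq.~\eqref{eq:divisible}. Since $|\hat g|\le\mu$, we obtain the first bound in Eq.~\eqref{eq:kernel}.

For real $\omega$, Eq.~\eqref{eq:difference} gives $\partial_\zeta M_{t,t'}(\omega,0)=e^{\ii\omega(t-t')}e^w$ with $|w|\le2\int_{t'}^t|H|$. Here $\re w\le0$ by Eq.~\eqref{eq:divisible}. Thus $|e^w-1|\le|w|$, which gives the second bound in Eq.~\eqref{eq:kernel}.

For constant $z(\tau,\cdot)=z_0$, expand the first function in Eq.~\eqref{eq:divisible} in powers of $\zeta$. Its coefficients belong to $\A_0$. The linear term contributes $z_0k(t,\tau)$ to $\xi_\tau(t)$, and the others contribute at most $2\mu(t-\tau)\sum_{l\ge2}|z_0|^l$.

(c) For $h\in\A$,
\begin{align*}
\int h\,d(\rho_t-\ras)=\int h_{t,0}\,d(\rho_0-\ras)+\int\left[h_{t,0}(\omega,0)-h(\omega,0)\right]g\,d\omega .
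\end{align*}
Equations \eqref{eq:divisible} and \eqref{eq:duhamel} therefore give
\begin{align}
d_{\rho_t}(0)\le2d_{\rho_0}(t)+(\mu*|H|)(t).
\end{align}
This tends to zero, because $\mu$ is nonincreasing and integrable and $\int_{t-1}^t|H|\to0$. Hence $\int\zeta^le^{\ii\omega s}d\rho_t\to0$ for $l\ge1$ and $s\ge0$. For $s<0$, the bound $|\dot\theta-\omega|\le2|H|$ shows that this integral differs from $\int\zeta^ld\rho_{t+s/l}$ by at most $2l\int_{t+s/l}^t|H|$, so it also tends to zero. Negative $l$ follow by conjugation, and the coefficients with $l=0$ are constant. L\'evy's continuity theorem gives weak convergence.
\end{proof}

\section{Analysis of the burst}\label{app:burst}
We prove Lemma \ref{lem:burst} in four steps.

\emph{Reduction to complex frequencies.} For $h\in\A$ and $z\in\A_0$, put $\varphi(\omega)=h(\omega,z(\omega))-h(\omega,0)$. The Schwarz lemma gives $|\varphi|\le2|z|$. With $P_\sigma(\omega)=\sigma/[\pi(\omega^2+\sigma^2)]$, the Poisson formula gives $\int\varphi\,(P_\sigma*g)\,d\omega=\int\varphi(\omega+\ii\sigma)g(\omega)\,d\omega$. Thus
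\begin{align*}
d[z]\le2\|g-P_\sigma*g\|_1+2\int|z(\omega+\ii\sigma)|g(\omega)\,d\omega .
\end{align*}
Choose $\sigma>0$ and $W$ such that $\|g-P_\sigma*g\|_1+\int_{|\omega|>W}g\le\eps/4$. It suffices to achieve
\begin{align}
|z(\tau,\omega)|\le\eps/4\quad\text{for all }\omega\in I:=[-W,W]+\ii\sigma .\label{eq:goal}
\end{align}

\emph{Removal of the input.} Put $U(t)=\int_{\tau_0}^tu$ and $2\kappa r=q+\ii p$, so that $|p|,|q|\le K$. The variables
\begin{align*}
v=\ii\,\frac{1-z}{1+z},\qquad w=e^{-U}v
\end{align*}
range over the closed upper half-plane, including $\infty$. Equation \eqref{eq:reduced} becomes
\begin{align*}
\dot w=\tfrac12e^{-U}(\omega+p)-qw+\tfrac12e^{U}(\omega-p)w^2 .
\end{align*}
Equivalently, $w=w_1/w_2$ with
\begin{align}
\frac{d}{dt}\begin{pmatrix}w_1\\w_2\end{pmatrix}
=\frac12\begin{pmatrix}-q&e^{-U}(\omega+p)\\-e^{U}(\omega-p)&q\end{pmatrix}
\begin{pmatrix}w_1\\w_2\end{pmatrix}.\label{eq:matrix}
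\end{align}
Let $J_1,\dots,J_{2n+2}$ be the half-periods of the burst. The function $U$ vanishes at their endpoints. It is nonpositive on $J_j$ for odd $j$ and nonnegative for even $j$. Below, upper signs refer to odd $j$ and lower signs to even $j$. Equation \eqref{eq:ta} gives $\int_{J_j}e^{|U|}dt=2\ell$.

Fix $n$ and $\ell$, and let $a\to\infty$. All $o(1)$ terms are uniform over solutions and over $\omega\in I\cup\{\ii\}$. On $J_j$, the entry of Eq.~\eqref{eq:matrix} that contains $e^{|U|}$ is bounded in $L^1$. The other entries have $L^1$ norm $O(t_a)=o(1)$. By Gronwall's inequality, the propagator from the start of $J_j$ to $t\in J_j$ is $B_\pm(b)+o(1)$, where
\begin{align*}
B_+(b)=\begin{pmatrix}1&b\\0&1\end{pmatrix},\qquad
B_-(b)=\begin{pmatrix}1&0\\-b&1\end{pmatrix},\qquad
b=\frac12\int_{\min J_j}^te^{|U|}(\omega\pm p)\,dt'.
\end{align*}
At the end of $J_j$, we have $b=\ell(\omega+c_j)$ with
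\begin{align}
c_j=\pm\frac1{2\ell}\int_{J_j}e^{|U|}p\,dt\in[-K,K].\label{eq:cj}
\end{align}

\emph{Effect of the coupling.} We claim that
\begin{align}
|c_j-K\sin\beta|\le K\eps_0+o(1)\qquad(j\ge3).\label{eq:shift}
\end{align}
Consider the single frequency $\omega=\ii$. Then $b$ is bounded, $\im b\ge0$, and $\im b=\ell$ at the end of each half-period. The matrix $B_+(b)$ adds $b$ to $w$, and $B_-(b)$ adds $b$ to $-1/w$.

First omit the $o(1)$ terms. After $J_1$, either $w=\infty$ or $\im w\ge\ell$, so $|1/w|\le1/\ell$. After $J_2$, the point $-1/w$ is bounded and has imaginary part at least $\ell$. Thus $w$ lies in a compact subset of the open half-plane that does not depend on its initial value. The remaining factors, of which there are at most $2n$, belong to compact families of matrices that map the open half-plane into itself. So $w$ stays in a fixed compact subset of it.

The action of matrices on the Riemann sphere is uniformly continuous on compact sets of invertible matrices. The conclusion therefore survives the $o(1)$ terms. For large $a$, we obtain
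\begin{align*}
C^{-1}\le|w(t,\ii)|\le C\qquad(t\in J_3\cup\dots\cup J_{2n+2}),
\end{align*}
where $C$ depends only on $n$, $\ell$, and $K$.

Since $z=(\ii-v)/(\ii+v)$ and $|\ii+v|\ge\max\{1,|v|\}$, it follows that $|1\mp z(t,\ii)|\le2Ce^{-|U|}$. Using $|z|\le1$ and the Poisson formula, we transfer this bound to real frequencies:
\begin{align*}
\int|1\mp z(t,\omega)|^2P_1(\omega)\,d\omega\le2\re\left[1\mp z(t,\ii)\right]\le4Ce^{-|U(t)|}.
\end{align*}
For every $Q>0$,
\begin{align*}
\int|1\mp z|\,g\,d\omega\le Q\left(4Ce^{-|U|}\right)^{1/2}+2\int_{\{g>QP_1\}}g\,d\omega .
\end{align*}
Given $\eps'>0$, there is thus $U_0$, independent of $a$, such that $|1\mp r|\le\eps_0+\eps'$ whenever $|U|\ge U_0$. At such times, $|{\pm p}-K\sin\beta|\le K(\eps_0+\eps')$. The other times have weight at most $(e^{U_0}-1)/(a\ell)=o(1)$ under the probability measure $e^{|U|}dt/(2\ell)$ in Eq.~\eqref{eq:cj}. Since $\eps'$ is arbitrary, Eq.~\eqref{eq:shift} follows.

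\emph{Choice of the parameters.} Choose an integer $L\geq1$ with $e^{-L\sigma}<\eps/4$. Put $\ell=L/(2n)$ and $\tilde\omega=\omega+K\sin\beta$. The Lie product formula gives
\begin{align}
\left[B_-(\ell\tilde\omega)B_+(\ell\tilde\omega)\right]^n\to\exp\left[\frac{L\tilde\omega}2\begin{pmatrix}0&1\\-1&0\end{pmatrix}\right]\qquad(n\to\infty),\label{eq:lie}
\end{align}
uniformly on $I$. The limit is the propagator of free rotation at frequency $\tilde\omega$ for a time $L$. It acts as $z\mapsto e^{\ii L\tilde\omega}z$ and maps the closed disk into $\{|z|\le e^{-L\sigma}\}$. By compactness, all sufficiently close matrices map the closed disk into $\{|z|\le\eps/4\}$.

Choose $n$ large, then $\eps_0$ small, and then $a$ a large integer. By Eqs.~\eqref{eq:shift} and \eqref{eq:lie}, the propagator over the last $n$ periods is that close to the limit for all $\omega\in I$. As $U=0$ at both ends of these periods, Eq.~\eqref{eq:goal} holds. \qed

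\section{Analysis of the filter}\label{app:filter}
We prove Lemma \ref{lem:hold} by the factorization method of linear control \cite{Vidyasagar1985}. Let $\W$ be the convolution algebra of measures on $[0,\infty)$ that are the sum of a point mass at $0$ and an integrable function. We identify its elements with their Laplace transforms. Then the operation $D\mapsto D^*$ conjugates the measure, and $\chi,D,G\in\W$.

We use two classical facts \cite{Gelfand1964}. First, if $A_1,A_2\in\W$ have no common zero in $\{\re\lambda\ge0\}\cup\{\infty\}$, then $X_1A_1+X_2A_2=1$ for some $X_1,X_2\in\W$. In particular, an element without zeros in this set is invertible. Second, polynomials in $1/(1+\lambda)$ are dense in $\W$.

Condition \eqref{eq:condition} says that $D$ and $D^*$ have no common zero. Such a zero would be a zero of $\Delta$, so the condition is necessary for a stabilizing filter.

Conversely, assume the condition. At a zero of $D$ we have $G=e^{-\ii\delta}D^*/(4\kappa)\ne0$, and similarly at a zero of $D^*$. Also, $D(\infty)=1$. Hence $X_0DD^*+Y_0G=1$ for some $X_0,Y_0\in\W$. Because $DD^*$ and $G$ are real measures, we may take $X_0$ and $Y_0$ real. Approximate them by polynomials $X,Y$ with rational coefficients so that $\|\Delta-1\|<1$. Then $\Delta$ has no zero, and $X(\infty)=\Delta(\infty)\ne0$.

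Now let a stabilizing filter start at time $\tau$. By Eqs.~\eqref{eq:reduced} and \eqref{eq:volterra},
\begin{align}
Dr=-\tfrac12\chi u+f,\qquad f(t)=\xi(t)+\xi_\tau(t)+\int_\tau^t\left[k(t,t')-\hat g(t-t')\right]H(t')\,dt'.\label{eq:linear}
\end{align}
The conjugate equation is $D^*\bar r=-\frac12\chi^*u+\bar f$. Combining the two gives
\begin{align*}
DD^*F+Gu=f_1,\qquad f_1=\re\left(e^{-\ii\delta}D^*f\right).
\end{align*}
Together with $Xu=YF$, this yields $\Delta u=Yf_1$ and $\Delta F=Xf_1$. Since $\Delta$ is invertible, $u$ and $F$ have the form $A_1f+A_2\bar f$ with fixed $A_1,A_2\in\W$. The same is true of $Dr$ and of $D^*r=2e^{\ii\delta}D^*F-e^{2\ii\delta}D^*\bar r$. It is then true of $r$, because $D$ and $D^*$ have no common zero. Consequently,
\begin{align*}
S\le\Gamma_0*|f|
\end{align*}
for a finite positive measure $\Gamma_0$ that does not depend on the solution or on $\tau$.

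We have $|H|\le K_1S$ with $K_1=\max\{K,1\}/2$. Put $\psi(s)=2K_1\min\{\mu(s),K_1\eta s\}$. If $S\le\eta$ on $[\tau,t)$, Eqs.~\eqref{eq:kernel} and \eqref{eq:linear} give
\begin{align*}
S\le\Gamma_0*(|\xi|+|\xi_\tau|)+\Gamma_0*\psi*S\quad\text{on }[\tau,t].
\end{align*}
By dominated convergence, we can choose $\eta$ so that $\|\Gamma_0\|\,\|\psi\|_1\le1/2$. Iterating the inequality proves Eq.~\eqref{eq:hold} with $\Gamma=\sum_{l\ge0}(\Gamma_0*\psi)^{*l}*\Gamma_0$. \qed

\section{Verification of the spectral condition}\label{app:condition}
We prove Proposition \ref{prop:condition}. If condition \eqref{eq:condition} fails, then $1/\kappa\in\chi(Z)\cup\chi(\ii\R)$, where
\begin{align*}
Z=\{\lambda:\re\lambda>0,\ \chi(\lambda)=\chi(\bar\lambda)\}.
\end{align*}
The real-analytic function $\chi(\lambda)-\chi(\bar\lambda)$ is not identically zero, because $\chi$ is holomorphic and nonconstant. Hence $Z$ and $\chi(Z)$ have zero area. Since $\hat g(t)=O(t^{-2})$, the function $\chi$ is H\"older continuous with exponent $2/3$ on $\ii\R$. Thus $\chi(\ii\R)$ has Hausdorff dimension at most $3/2$ and also has zero area. This proves the first claim.

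For (i) and (ii), it suffices to exclude roots $\lambda=\sigma+\ii y$ with $\sigma\ge0$ and $y\le0$. For $\sigma>0$, we have $\chi(\lambda)=\int g\,d\omega/(\lambda-\ii\omega)$, and
\begin{align*}
\im\chi(\lambda)=\int\frac{(\omega-y)g(\omega)}{|\lambda-\ii\omega|^2}\,d\omega=\int_0^\infty\frac{x\,[g(y+x)-g(y-x)]}{\sigma^2+x^2}\,dx .
\end{align*}
In case (i), the last integrand is nonnegative and not identically zero. Thus $\im\chi>0$, also for $\sigma=0$ by monotone convergence. However, $\im(1/\kappa)\le0$.

In case (ii), the first integral is valid for $\sigma=0$ as well. The Cauchy--Schwarz inequality gives $\im\chi\ge\omega_-|\chi|^2$. At a root, this means $\frac K2\sin\beta=\im(1/\chi)\le-\omega_-$, contrary to the assumption.

In the Lorentzian case, $D=(\lambda-\Lambda-\ii\Omega)/(\lambda+\gamma-\ii)$, which gives the last claim. \qed

\section{Proportional feedback at weak coupling}\label{app:weak}
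Equation \eqref{eq:jackson} gives $\mu_1(s)\le\min\{\|g_1\|_1,C\|g_1''\|_1s^{-2}\}$, so $c_g$ is finite. For a Gaussian of width $\gamma\le1$ centered at $1$, we have $\|g_1\|_1=O(\gamma)$ and $\|g_1''\|_1=O(1/\gamma)$. Hence $c_g=O(1)$. In the Lorentzian case, the Poisson formula gives $\mu_1(s)=(1-e^{-\pi\gamma/2})e^{-\gamma s}$, so $c_g\le3\pi/2$.

To prove Theorem \ref{thm:weak}, take $z(0,\cdot)=0$ and write $r=x+\ii y$. Let $\|\cdot\|$ be the norm of $L^2(0,T)$. All implied constants are independent of $T$. We have $\|\xi\|=O(1)$ and $|H|\le(K+E)|r|/2$.

For real $\omega$, Eq.~\eqref{eq:disk} gives
\begin{align*}
2\int_0^T\re(\bar Hz)\,dt=-\log\left(1-|z(T,\omega)|^2\right)\ge0 .
\end{align*}
Integrate against $g$ and use $2\re(\bar Hr)=K\cos\beta\,|r|^2-Ex^2$. The result is
\begin{align}
E\|x\|^2\le K\cos\beta\,\|r\|^2+O(\|r\|).\label{eq:entropy}
\end{align}

Next we show that rotation shares the norm between $x$ and $y$. Equations \eqref{eq:reduced}, \eqref{eq:divisible}, and \eqref{eq:duhamel} give
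\begin{align*}
\left|z(t+\tfrac\pi2,\omega)-e^{\ii\pi\omega/2}z(t,\omega)\right|\le2\int_t^{t+\pi/2}|H|,\qquad
\left|\int zg_1\,d\omega\right|\le\mu_1*|H| .
\end{align*}
By Young's inequality, $\|r(\cdot+\pi/2)-\ii r\|\le c_g\|H\|+O(1)$. Taking real parts gives $\|y\|-\|x\|\le c_g\|H\|+O(1)$. Multiplying by $\|x\|+\|y\|\le\sqrt2\|r\|$, we obtain
\begin{align*}
2\|x\|^2\ge\left[1-\frac{c_g(K+E)}{\sqrt2}\right]\|r\|^2-O(\|r\|).
\end{align*}
Together with Eqs.~\eqref{eq:weak} and \eqref{eq:entropy}, this gives $\|r\|=O(1)$. Thus $H\in L^2(0,\infty)$, and Lemma \ref{lem:memory}(c) applies. In particular, $r\to0$ and $u\to0$. \qed

\section{Uniform bound on the sampling error}\label{app:finite}
We prove Theorem \ref{thm:finite}. Let $\rho_0=g\otimes\nu$, and let $\rho_0^N$ be the empirical measure of the sample. Let $H$ be the actual field of the finite population. It satisfies $|H|\le H_0:=(K+\max\{a,\eta\})/2$. With $z(0,\cdot)=0$, the proof of Lemma \ref{lem:memory}(a) and the bound $d_{\rho_0}\le2\mu$ give
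\begin{align}
|\xi(t)|\le4\mu(t)+\left|\int M_{t,0}\,d(\rho_0^N-\rho_0)\right|.\label{eq:sampling}
\end{align}

Write $\theta_j(0)=Q_\nu(x_j)\in[0,2\pi]$ and $\omega_j=Q_g(y_j)$. Here $Q_\nu$ and $Q_g$ are the quantile functions, and the points $(x_j,y_j)$ are independent and uniform in the unit square. Let $\vartheta_t(x,y)\in\R$ be the unwrapped phase, under the field $H$, of an oscillator with these coordinates. By the comparison principle, $\vartheta_t$ is nondecreasing in both variables. Its total increase in $x$ is at most $2\pi$. For an integer $m\ge3$, its increase over $1/m\le y\le1-1/m$ is at most $V_mt$, where
\begin{align*}
V_m=Q_g(1-1/m)-Q_g(1/m)+4H_0 .
\end{align*}

For $N\ge m^4$, divide the square into $m$ equal columns and $m'=m\lfloor N/m^4\rfloor$ equal rows. Let $N_B$ be the number of sample points in the cell $B$, and put
\begin{align*}
Z_N=\sum_B\left|\frac{N_B}N-\frac1{mm'}\right|.
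\end{align*}
The last term in Eq.~\eqref{eq:sampling} is at most $Z_N$ plus the average, over all cells, of the oscillation of $e^{\ii\vartheta_t}$ on the cell.

Rows with $y<1/m$ or $y>1-1/m$ contribute at most $4/m$ to this average. On each other cell, the oscillation is at most the increase of $\vartheta_t$ along the left edge plus its increase along the top edge. These increases telescope along columns and rows, and their sum is at most $mV_mt+2\pi m'$. Therefore
\begin{align*}
|\xi(t)|\le4\mu(t)+Z_N+\frac{4+2\pi}m+\frac{V_mt}{m'} .
\end{align*}

The variable $Z_N$ does not depend on $H$ or $t$. Its mean is at most $\sqrt{mm'/N}\le1/m$, and changing one sample point changes it by at most $2/N$. The bounded-differences inequality \cite{McDiarmid1989} gives $Z_N\le2/m$ with probability at least $1-e^{-N/(2m^2)}$. On this event,
\begin{align*}
|\xi(t)|\le4\mu(t)+\frac{14}m\qquad\text{for }0\le t\le t_1:=\frac{\lfloor N/m^4\rfloor}{V_m}.
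\end{align*}
Choose $m$ and $t_0$ so that $4\mu(t_0)+14/m\le\min\{\eps_0,\eps/(2C_0)\}$. Proposition \ref{prop:key} on $[t_0,t_1)$ then proves the theorem, for small enough $c$ and large enough $N_0$. \qed

\begin{thebibliography}{99}
\bibitem{Kuramoto1984} Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence} (Springer, Berlin, 1984).
\bibitem{Rosenblum2004} M. G. Rosenblum and A. S. Pikovsky, Phys. Rev. Lett. \textbf{92}, 114102 (2004).
\bibitem{Popovych2005} O. V. Popovych, C. Hauptmann, and P. A. Tass, Phys. Rev. Lett. \textbf{94}, 164102 (2005).
\bibitem{Tukhlina2007} N. Tukhlina, M. Rosenblum, A. Pikovsky, and J. Kurths, Phys. Rev. E \textbf{75}, 011918 (2007).
\bibitem{Montaseri2013} G. Montaseri, M. J. Yazdanpanah, A. Pikovsky, and M. Rosenblum, Synchrony suppression in ensembles of coupled oscillators via adaptive vanishing feedback, arXiv:1305.4405 (2013).
\bibitem{Ozawa2021} A. Ozawa and H. Kori, Feedback-induced desynchronization and oscillation quenching in a population of globally coupled oscillators, arXiv:2102.04116 (2021).
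\bibitem{Franci2012} A. Franci, A. Chaillet, E. Panteley, and F. Lamnabhi-Lagarrigue, Math. Control Signals Syst. \textbf{24}, 169 (2012).
\bibitem{Monga2019} B. Monga and J. Moehlis, Phase distribution control of a population of oscillators, arXiv:1811.10562 (2018).
\bibitem{Kalise2026} D. Kalise, L. M. Moschen, and G. A. Pavliotis, Control strategies for multi-species Wasserstein gradient flows, arXiv:2609.11422 (2026).
\bibitem{Yang2026} L. Yang, J. Zhang, J. Lamb, V. Voon, E. Sch\"oll, and W. Lin, Event-triggered stabilisation of desynchronisation in networked oscillatory systems, arXiv:2608.14907 (2026).
\bibitem{Dietert2016} H. Dietert, Stability and bifurcation for the Kuramoto model, J. Math. Pures Appl. \textbf{105}, 451 (2016); arXiv:1411.3752.
\bibitem{Fernandez2016} B. Fernandez, D. G\'erard-Varet, and G. Giacomin, Landau damping in the Kuramoto model, Ann. Henri Poincar\'e \textbf{17}, 1793 (2016); arXiv:1410.6006.
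\bibitem{Dietert2018} H. Dietert and B. Fernandez, The mathematics of asymptotic stability in the Kuramoto model, arXiv:1801.01309 (2018).
\bibitem{Watanabe1994} S. Watanabe and S. H. Strogatz, Physica D \textbf{74}, 197 (1994).
\bibitem{Marvel2009} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Chaos \textbf{19}, 043104 (2009).
\bibitem{Ott2008} E. Ott and T. M. Antonsen, Chaos \textbf{18}, 037113 (2008).
\bibitem{Ott2009} E. Ott and T. M. Antonsen, Chaos \textbf{19}, 023117 (2009).
\bibitem{Tass2001} P. A. Tass, Effective desynchronization with a resetting pulse train followed by a single pulse, Europhys. Lett. \textbf{55}, 171 (2001).
\bibitem{Prieur2001} C. Prieur, Uniting local and global controllers with robustness to vanishing noise, Math. Control Signals Syst. \textbf{14}, 143 (2001).
\bibitem{Arenz2020} C. Arenz, D. I. Bondar, D. Burgarth, C. Cormick, and H. Rabitz, Amplification of quadratic Hamiltonians, Quantum \textbf{4}, 271 (2020).
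\bibitem{Sakaguchi1986} H. Sakaguchi and Y. Kuramoto, Prog. Theor. Phys. \textbf{76}, 576 (1986).
\bibitem{Strogatz1992} S. H. Strogatz, R. E. Mirollo, and P. C. Matthews, Phys. Rev. Lett. \textbf{68}, 2730 (1992).
\bibitem{Martensson1985} B. M\aa rtensson, Syst. Control Lett. \textbf{6}, 87 (1985).
\bibitem{Vidyasagar1985} M. Vidyasagar, \emph{Control System Synthesis: A Factorization Approach} (MIT Press, Cambridge, MA, 1985).
\bibitem{Gelfand1964} I. Gelfand, D. Raikov, and G. Shilov, \emph{Commutative Normed Rings} (Chelsea, New York, 1964).
\bibitem{McDiarmid1989} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics, 1989} (Cambridge University Press, Cambridge, 1989), p.~148.
\end{thebibliography}

\end{document}
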